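# Cardinality systems with lower bounds: convex hulls and a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract** We study systems of global cardinality constraints in which all variables have the same domain and all constraints have the same bounds. For a single constraint with arbitrary bounds, we describe the convex hull in the original variables. We then consider tree-like systems, which include all systems with the inclusion property and hence all systems of two constraints. We determine exactly the bounds for which the hull of every tree-like system is the intersection of the hulls of its constraints. For tree-like systems with arbitrary bounds, every point of this intersection is a convex combination of assignments that meet the lower bounds and exceed the upper bounds by a factor of at most 2. No smaller factor works for all bounds. Finally, fix the set of intervals allowed as bounds. If they are all of the form 'at most', all of the form 'at least', or all of the form 'exactly', linear optimization over tree-like systems is polynomial. In every other case it is NP-hard and there is no extended formulation of polynomial size, even under the inclusion property.

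**Keywords** Global cardinality constraint · Polyhedral combinatorics · Inclusion property · Complexity dichotomy

## 1 Motivation

The *global cardinality constraint* (Regin 1996) bounds the number of times each value is taken by a set of variables. Its solutions are the systems of restricted representatives of Ford and Fulkerson (1958). Let $D=\{d_0<\dots<d_m\}$ be a set of reals, with $m\ge1$. A *cardinality system* has the form

$$cardinality(x,J_c;l,u),\ c\in C,\qquad x_j\in D,\ j\in J=\bigcup\nolimits_{c\in C}J_c .$$

It requires each $d_k$ to occur between $l_k$ and $u_k$ times in each $J_c$. The bounds are integers with $0\le l_k\le u_k$ and $u_k\ge1$, and $u_k=\infty$ is allowed. We assume $\sum_k l_k\le|J_c|\le\sum_k u_k$ for all $c$, since otherwise there is no solution.

Let $P_I=P_I(l,u)$ be the convex hull of the solutions of the system. Let $P_c\subseteq\mathbb R^{J_c}$ be the convex hull of the solutions of constraint $c$ alone. The best linear relaxation that treats the constraints one at a time is

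$$Q=Q(l,u)=\{x\in\mathbb R^J:\ (x_j)_{j\in J_c}\in P_c\text{ for all }c\in C\}.$$

Relaxations of this kind are a basic tool for integrating constraint programming with integer programming (Hooker 2012). One would like to know the inequalities of $Q$, how close $Q$ is to $P_I$, and whether optimization over $P_I$ is tractable when the two differ.

Much is known for *alldifferent* constraints, where $l_k=0$ and $u_k=1$. Williams and Yan (2001) describe $P_c$ by bounds on sums of variables. Magos et al. (2012) prove that $P_I=Q$ under the *inclusion property*, and Di Summa (2015) gives a short proof. The property says that $J_c=T_c\cup I_c$, where the sets $T_c$ form a chain under inclusion and the variables of $I_c$ occur only in constraint $c$. Facets of other alldifferent systems are studied by Magos and Mourtos (2011) and Bergman and Hooker (2014).

Lower bounds have been the obstacle to a similar theory for cardinality systems. Hooker (2012) claimed that bounds on sums describe $P_c$ for all $l$ and $u$. Mourtos (2016) proves that they describe $P_I$ for one or two constraints when $l=0$. He also refutes the claim for $l\ne0$, and leaves that case open, both for a single constraint and for systems. The known hardness of two overlapping constraints (Kutz et al. 2008) does not apply here, because it needs variables with different domains.

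**Example 1** Let $L\ge1$, $D=\{-1,0,1\}$, $l=(L,0,L)$ and $u=(L,2L-1,L)$. Let $J_1=T\cup I_1$ and $J_2=T\cup I_2$, with $|T|=2L-1$, $|I_1|=1$ and $|I_2|=2L$. Let $x$ be $0$ on $J_1$, $-1$ on half of $I_2$, and $1$ on the other half. Then $x\in Q$.

Write $x$ as a convex combination of vectors in $D^J$ that meet the lower bounds. Each of them agrees with $x$ on $I_2$, and has $L$ copies of $-1$ or $L$ copies of $1$ in $T$. So each has a value with upper bound $L$ that occurs $2L$ times in $J_2$. In particular, $x\notin P_I$.

We call a system *tree-like* if its variables are the nodes of a rooted forest and each $J_c$ is the node set of a path starting at a root. A system with the inclusion property is tree-like: the chain forms one path, and each $I_c$ forms a path attached to it (or a separate path, if $T_c$ is empty). Every system with $|C|\le2$ has the inclusion property.

In this paper, we describe $P_c$, and hence $Q$, for arbitrary bounds (Sect. 2). We give a necessary and sufficient condition on the bounds for $P_I=Q$ to hold in all tree-like systems (Sect. 3). We prove that $Q(l,u)\subseteq P_I(l,2u)$ in every tree-like system, so Example 1 is a worst case (Sect. 4). Lastly, we classify the complexity of linear optimization over tree-like systems, and over systems with the inclusion property, by the intervals allowed as bounds (Sect. 5).

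## 2 Facet-defining inequalities

Replacing $u_k$ by $\min\{u_k,|J|+1\}$ changes no solution. We therefore take $u$ to be finite in this section and in Sect. 4. We write $x(S)=\sum_{j\in S}x_j$.

**Lemma 1** *If $x\in P_c$ and $\psi:\mathbb R\to\mathbb R$ is concave, then*

$$\sum_{j\in J_c}\psi(x_j)\ \ge\ \sum_{k=0}^m\min\{l_k\psi(d_k),\,u_k\psi(d_k)\}.\tag{1}$$

*Proof* The inequality holds at every solution, and its left-hand side is concave in $x$. □

Let $\sigma_c^-(i)$ and $\sigma_c^+(i)$ be the smallest and the largest sum of $i$ variables in a solution of constraint $c$. Both are computed greedily. The inequalities studied by Hooker (2012) and Mourtos (2016) are

$$\sigma_c^-(|S|)\le x(S)\le\sigma_c^+(|S|),\qquad \emptyset\ne S\subseteq J_c.\tag{2}$$

For $0\le a<k<b\le m$, define the *tent*

$$\Lambda_{akb}(v)=\min\Big\{\frac{v-d_a}{d_k-d_a},\ \frac{d_b-v}{d_b-d_k}\Big\}.$$

By Lemma 1, the following *tent inequality* is valid for $P_c$, for every $S\subseteq J_c$:

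$$\sum_{j\in S}\frac{d_b-x_j}{d_b-d_k}+\sum_{j\in J_c\setminus S}\frac{x_j-d_a}{d_k-d_a}\ \ge\ \sum_{a<i<b}l_i\Lambda_{akb}(d_i)+\sum_{i<a\text{ or }i>b}u_i\Lambda_{akb}(d_i).\tag{3}$$

A solution satisfies (3) at equality exactly when both of the following hold:

- its values are at least $d_k$ on $S$ and at most $d_k$ on $J_c\setminus S$;
- $d_i$ occurs $l_i$ times for $a<i<b$, and $u_i$ times for $i<a$ and for $i>b$.

Call (3) *essential* if it is tight at two solutions with different sums $x(J_c)$.

**Theorem 2** *For arbitrary $D$, $l$ and $u$, the polytope $P_c$ is described by (2) and the essential inequalities (3).*

We use the theorem of Rado (1952). It states that $x\in\mathbb R^n$ is a convex combination of permutations of $z$ if the two vectors have the same sum and, for every $i$, the $i$ largest entries of $x$ sum to at most the $i$ largest entries of $z$. Kim et al. (2022) use majorization in a related way to convexify general permutation-invariant sets.

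*Proof* Let $J_c=\{1,\dots,n\}$, and let $x$ satisfy the stated inequalities. By symmetry, assume $x_1\ge\dots\ge x_n$.

List $u_k-l_k$ copies of each $d_k$ as $o_1\le\dots\le o_W$, and put $r=n-\sum_kl_k$. For $s=0,\dots,r$, let $v^s$ be the solution, in nonincreasing order, that consists of $l_k$ copies of each $d_k$ together with

$$o_1,\dots,o_{r-s}\quad\text{and}\quad o_{W-s+1},\dots,o_W .$$

Every sorted solution lies entrywise between $v^0$ and $v^r$. If $v^0=v^r$, then (2) and Rado's theorem give $x\in P_c$.

Otherwise, by (2) for $S=J_c$, there are distinct $v=v^s$ and $v'=v^{s+1}$ with a convex combination $z$ such that $z(J_c)=x(J_c)$. The vector $v'$ arises from $v$ by replacing a copy of $d_a=o_{r-s}$ with a copy of $d_b=o_{W-s}$, where $a<b$. Hence

$$v'_1\ge v_1\ge v'_2\ge v_2\ge\dots\ge v'_n\ge v_n .$$

In both vectors, values strictly between $d_a$ and $d_b$ are at their lower bounds, and values outside $[d_a,d_b]$ are at their upper bounds.

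Fix $1\le i<n$, and let $S=\{1,\dots,i\}$ and $v_i=d_k$. Both $v$ and $v'$ are at least $d_k$ on $S$ and at most $d_k$ elsewhere. We show that $x(S)\le z(S)$.

*Case 2.1* ($k\ge b$). On $S$, the vector $v$ has all permitted copies of the values above $d_k$, and its other entries equal $d_k$. Thus $x(S)\le\sigma_c^+(i)=v(S)\le z(S)$.

*Case 2.2* ($k\le a$). In the same way, $x(J_c\setminus S)\ge\sigma_c^-(n-i)=v'(J_c\setminus S)\ge z(J_c\setminus S)$.

*Case 2.3* ($a<k<b$). Inequality (3) is tight at $v$ and $v'$, so it is essential and is tight at $z$. For fixed $x(J_c)$, its left-hand side strictly decreases with $x(S)$. Thus $x(S)\le z(S)$.

So $x$ is a convex combination of permutations of $z$, and all of these lie in $P_c$. □

**Proposition 3** *Every essential inequality (3) defines a facet of $P_c$.*

*Proof* Two tight solutions with different sums differ in their numbers of copies of $d_b$. Let $v$ be the one with fewer. Compared with the other, $v$ has more copies of $d_k$ in $S$ and more copies of $d_a$ outside $S$. Change one $d_k$ in $S$ to $d_b$, and one $d_a$ outside $S$ to $d_k$. The result $v'$ is again a tight solution.

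Suppose that $\alpha x=\alpha_0$ holds on the face. Permuting the entries within $S$ preserves tightness. If $|S|\ge2$, one of $v$ and $v'$ is not constant on $S$. Hence $\alpha$ is constant on $S$, and likewise on $J_c\setminus S$. The equation $\alpha v=\alpha v'$ now determines $\alpha$ up to scaling, so the face has dimension $|J_c|-1$. It is proper, because exchanging the two changed entries of $v'$ gives a solution that is not tight. □

**Example 2** Let $D=\{0,1,2\}$, $l=(0,1,0)$, $u=(2,2,2)$ and $|J_c|=4$. For $S=\{1,2\}$, inequality (3) becomes $x_1+x_2-x_3-x_4\le3$. This is the counterexample of Mourtos (2016, Example 4).

Inequalities (2) are separated by sorting. For given $a,k,b$, the left-hand side of (3) is minimized by $S=\{j:x_j\ge d_k\}$. The equivalence of separation and optimization (Grötschel et al. 1981) gives the following.

**Corollary 4** *For any cardinality system with rational data, an extreme point of $Q$ maximizing a given linear function can be found in polynomial time.*

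## 3 A convex hull relaxation

We now fix $D$, $l$ and $u$, and let the system vary. Infinite upper bounds must therefore be distinguished from finite ones.

**Definition 5** An index $k$ is *critical* if all of the following hold:

(i) $0<k<m$ and $l_k<u_k$;

(ii) $l_i>0$ for some $i\ne k$;

(iii) $u_0,\dots,u_{k-1}$ are all finite, or $u_{k+1},\dots,u_m$ are all finite.

**Theorem 6** *For given $D$, $l$ and $u$, the following are equivalent.*

*(a) No index is critical.*

*(b) Every tree-like system has $P_I=Q$; that is, $P_I$ is described by (2) and (3) for $c\in C$.*

*(c) Every system of two constraints has $P_I=Q$.*

No index is critical if $l=0$, if $l=u$, if $u_0=u_m=\infty$, or for the bounds of Example 2. The first two cases are essentially statements about alldifferent systems with repeated values. They contain the hull theorem of Magos et al. (2012) and Theorem 15 of Mourtos (2016).

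We first introduce a rounding procedure, which is used again in Sect. 4. Its cutting step is analogous to the composite processors of Gonzalez and Sahni (1978) and to the shadow of an atom in Beiglböck and Juillet (2016). Its sampling step is systematic sampling (Madow 1949).

A *token* is a half-open interval of length one whose points all carry the same value. A *tape* is formed by laying tokens end to end, along a line or around a ring. The *phase* of a point is its position modulo 1. A *window* is a half-open stretch of the tape of length one, and its *mean* is the integral of the value over it.

We may cut out a window and close the gap, or insert a new token. Both operations move the other points by whole units, so every point keeps its phase. Each token and each window has exactly one point of each phase.

Consider a tree-like system and a point $x\in\mathbb R^J$. Each root receives a copy of an initial tape. Variable $j$ may insert a token into the tape it receives. It then cuts out a window $W_j$ of mean $x_j$, and passes a copy of the remaining tape to each child. For $\theta\in[0,1)$, variable $j$ *takes* the token containing the point of $W_j$ with phase $\theta$.

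**Lemma 7** *For every $\theta$, the variables of each $J_c$ take distinct tokens. If $\theta$ is uniform, the expected value of the token taken by $j$ is $x_j$.*

*Proof* The windows along a path are disjoint, and a token has only one point of phase $\theta$. A uniform phase selects a uniform point of $W_j$. □

For finite $u$, the *sorted tape* is a line with $u_k$ tokens of each value $d_k$, in nondecreasing order.

**Lemma 8** *Let $u$ be finite and $x\in Q$. Start from the sorted tape and insert nothing. Then every variable $j$ finds a window of mean $x_j$.*

*Proof* Let $j\in J_c$, and assume that its ancestors have cut their windows. The tape of $j$ has length at least one, since $|J_c|\le\sum_ku_k$. The mean of a window depends continuously on its position. By symmetry, it suffices to show that $x_j$ is at most the mean $\rho$ of the last window.

Let $\gamma$ be the smallest value in that window, and put $\varphi(v)=\max\{v-\gamma,0\}$. No window of an ancestor has values both below and above $\gamma$, since it would have removed all points of value $\gamma$. So $\varphi$ integrates to $\varphi(x_i)$ over the window of each ancestor $i$. It integrates to $\rho-\gamma$ over the tape of $j$. Lemma 1 for $\psi=-\varphi$ gives

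$$\sum_{i\in J_c}\varphi(x_i)\le\sum_ku_k\varphi(d_k)=\sum_{i\text{ ancestor of }j}\varphi(x_i)+\rho-\gamma .$$

Hence $x_j-\gamma\le\varphi(x_j)\le\rho-\gamma$. □

*Proof (Theorem 6)* Clearly (b) implies (c).

*(a) implies (b).* Suppose that $i<k<i'$ and $u_i=u_{i'}=\infty$. A solution of constraint $c$ with more than $l_k$ copies of $d_k$ is not an extreme point of $P_c$, since one copy can be changed to $d_i$ or to $d_{i'}$. Lower $u_k$ to $l_k$, possibly zero, for all such $k$ at once. Then replace the remaining infinite bounds by $|J|+1$. This leaves $Q$ unchanged and does not enlarge $P_I$. Since no index was critical, the new bounds satisfy

$$l_k>0\ \Longrightarrow\ l_i=u_i\ \text{ for all } i\notin\{0,k,m\}.\tag{4}$$

Let $x\in Q$, and cut windows as in Lemma 8. By Lemma 7, the resulting assignments average to $x$ and satisfy the upper bounds. It remains to check the lower bounds.

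Fix $c$, and fix $k$ with $l_k>0$. Let $w_i\le u_i$ be the total length of value $d_i$ in the windows of $J_c$. We claim that $w_k\ge l_k$. This is clear if $w_k=u_k$. Otherwise some point of value $d_k$ is never removed along $J_c$, so no window of $J_c$ has values both below and above $d_k$.

If $0<k<m$, let $\psi=\Lambda_{0km}$. If $k\in\{0,m\}$, let $\psi$ be the affine function equal to 1 at $d_k$ and to 0 at the other end of $D$. In either case $\psi$ is concave, nonnegative on $D$, and affine on each side of $d_k$. By Lemma 1,

$$\sum_iw_i\psi(d_i)=\sum_{j\in J_c}\psi(x_j)\ge\sum_il_i\psi(d_i).$$

For $i\ne k$, either $\psi(d_i)=0$, or (4) gives $w_i\le l_i$. The claim follows.

After the last cut in $J_c$, the points of value $d_k$ form an interval of length at most $u_k-l_k$. At most $u_k-l_k$ of them have phase $\theta$. So at least $l_k$ tokens of value $d_k$ are taken in $J_c$, for every $\theta$.

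*(c) implies (a).* Let $k$ be critical. By reflecting $D$ if necessary, assume that $u_0,\dots,u_{k-1}$ are finite. We construct two constraints and a point $x\in Q\setminus P_I$. The constraints share a set $T$ of $l_k+1$ variables, on which $x$ equals $d_k$.

On the other variables of $J_2$, let $x$ have $u_i$ copies of $d_i$ for each $i<k$, and $l_i$ copies for each $i>k$. The restriction of $x$ to $J_2$ is a solution of minimum sum, and every solution of minimum sum is a permutation of it. Hence it is an extreme point of $P_2$.

Choose $i\ne k$ with $l_i>0$. Choose $h\in\{0,m\}$ so that $d_k$ lies strictly between $d_i$ and $d_h$. Take the multiset prescribed by $l$, and add a copy of $d_h$ if $l_h=0$. Let $|J_1|$ be its size. Assign it to $J_1$ so that $T$ receives $l_k$ copies of $d_k$ and one copy of $d_i$. Exchanging this $d_i$ with a copy of $d_h$ gives a second solution. Some convex combination of the two equals $d_k$ throughout $T$, and we use it to define $x$ on $J_1$. Thus $x\in Q$.

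Suppose that $x$ is a convex combination of solutions of the system. Each agrees with $x$ on $J_2$, so each has at least $l_k+1$ copies of $d_k$ in $J_1$. If $l_h>0$, this is impossible, as $|J_1|$ equals the sum of the lower bounds. If $l_h=0$, each of these solutions has sum $x(J_1)-d_h+d_k\ne x(J_1)$ on $J_1$, again a contradiction. □

## 4 The relaxation for arbitrary bounds

When a critical index exists, $Q$ may be larger than $P_I$. In this section we bound the difference, independently of the domain and of the number of constraints.

**Theorem 9** *For every tree-like system, with arbitrary $D$, $l$ and $u$,*

$$P_I(l,u)\subseteq Q(l,u)\subseteq P_I(l,2u).$$

*The factor 2 cannot be replaced by a smaller constant, even for two constraints.*

Fix $x\in Q(l,u)$. Take $u_k$ *original* tokens of each value $d_k$. Call $l_k$ of them *mandatory* and the others *optional*. The initial tape is a ring. It consists of the mandatory tokens in nondecreasing order, followed by the optional tokens in nonincreasing order.

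Variable $j$ first inserts a new optional token of value $x_j$, keeping the optional arc in order. Choose coordinates in which the mandatory arc is $[0,\lambda)$. Let $q(t)$ be the value at position $t$, and put

$$g(s)=\int_s^{s+1}q(t)\,dt,\qquad -1\le s\le\lambda .$$

The function $g$ is continuous and piecewise linear. The windows $[-1,0)$ and $[\lambda,\lambda+1)$ are the lowest and the highest unit of the optional arc. This arc contains the new token, so

$$g(-1)\le x_j\le g(\lambda).\tag{5}$$

The window of $j$ is chosen as follows.

- If $\lambda>0$ and $g(s)=x_j$ for some $s\in(-1,\lambda)$, then $W_j=[s,s+1)$, for such an $s$ that maximizes the overlap with the mandatory arc.
- Otherwise, $W_j$ is the token just inserted.

The maximum exists, because the overlap is continuous on $[-1,\lambda]$ and vanishes only at the ends. A cut preserves the order within both arcs.

**Lemma 10** *Suppose that a mandatory point of value $\gamma$ remains after $W_j$ is cut. Then $W_j$ is of one of the following types.*

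*High: all its values are at least $\gamma$. Its optional values exceed $\gamma$ and are at least every value left on the ring.*

*Low: all its values are at most $\gamma$. Its optional values are below $\gamma$ and are at most every value left on the ring.*

*Proof* If $W_j$ lies within the mandatory arc, it has no optional values. It is then high or low according to whether the remaining point precedes or follows it. Since $W_j$ does not contain the whole mandatory arc, three cases are left.

*Case 10.1* (first rule, $s>0$ and $s+1>\lambda$). On $[\max\{0,\lambda-1\},\lambda]$, the derivative $q(t+1)-q(t)$ of $g$ is nonincreasing, so $g$ is concave. The point $s$ is interior to this interval, and $g(s)\le g(\lambda)$ by (5). So the left derivative of $g$ at $s$ is nonnegative. If it were zero, a small shift to the left would keep the mean and increase the overlap. Hence it is positive.

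This says that the smallest optional value in $W_j$ exceeds the largest mandatory value left. By the order of the two arcs, $W_j$ is high.

*Case 10.2* (first rule, $s<0$ and $s+1<\lambda$). This is the mirror image of Case 10.1, and $W_j$ is low.

*Case 10.3* (second rule). Here $\lambda>0$, and $g-x_j$ has no zero in $(-1,\lambda)$. Suppose that it is positive there. Then $g(-1)=x_j$ by (5). All values in $[-1,0)$ are at most $x_j$, so they all equal $x_j$, and no optional value is smaller. The right derivative of $g$ at $-1$ is $q(0)-x_j$, and it must be positive. So every mandatory value exceeds $x_j$, and $W_j$ is low. If $g-x_j$ is negative, the symmetric argument shows that $W_j$ is high. □

**Lemma 11** *For each $c\in C$, the windows of $J_c$ cover all mandatory points.*

*Proof* Suppose that a mandatory point of value $\gamma$ remains after the last cut in $J_c$. All pieces of the tape are half-open intervals, so such points remain with positive total length. By Lemma 10, each window of $J_c$ is high or low with respect to $\gamma$.

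Let $a$ be the largest optional value in a low window, and $b$ the smallest optional value in a high window. Then $a<\gamma<b$. Put

$$\psi(v)=\min\Big\{\frac{v-a}{\gamma-a},\ \frac{b-v}{b-\gamma}\Big\},$$

where a fraction is replaced by 1 if the corresponding $a$ or $b$ does not exist. The function $\psi$ is concave, and $\psi(\gamma)=1$. It is nonpositive on the optional points in the windows. It is nonnegative on all remaining points of original tokens, since these were on the ring after every cut.

As $\psi$ is affine on each side of $\gamma$, the sum $\sum_{j\in J_c}\psi(x_j)$ equals the integral of $\psi$ over the windows. This integral has three parts:

- the mandatory points contribute strictly less than $\sum_kl_k\psi(d_k)$;
- the original optional points contribute exactly $\sum_k(u_k-l_k)\min\{\psi(d_k),0\}$;
- the inserted points contribute at most 0.

The total is less than the right-hand side of (1), which contradicts Lemma 1. □

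*Proof (Theorem 9)* The first inclusion is trivial, and the last statement follows from Example 1.

For the second inclusion, Theorem 6 gives $x\in Q(0,u)=P_I(0,u)$. So there is a random vector $Y\in D^J$ with mean $x$ that always satisfies the upper bounds $u$. Choose $\theta$ uniformly and independently of $Y$. If $j$ takes an original token, let $X_j$ be its value. If $j$ takes the token inserted by variable $i$, let $X_j=Y_i$. That token has value $x_i$, which is the mean of $Y_i$. Hence $X$ has mean $x$, by Lemma 7.

Fix $c$. By Lemma 11, every mandatory token is taken in $J_c$, so $X$ meets the lower bounds. The original tokens supply at most $u_k$ copies of $d_k$. The inserted tokens taken in $J_c$ come from distinct variables of $J_c$, so they supply at most $u_k$ more. Thus $X$ always satisfies the bounds $(l,2u)$. □

**Corollary 12** *Given a tree-like system with rational $D$ and a rational vector $\alpha$, one can find in polynomial time a vector $X\in D^J$ that satisfies the bounds $(l,2u)$ and has $\alpha X\ge\max\{\alpha x:x\in P_I(l,u)\}$.*

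*Proof* Maximize $\alpha x$ over $Q$ by Corollary 4, and cut windows from both the sorted tape and the ring. Insert tokens only at boundaries between pieces. Each window can be chosen to have an end at such a boundary, or to be determined by one linear equation. The leading coefficient of that equation is a difference of two values. So a common denominator of all positions gains polynomially many bits per cut.

On either tape, the tokens taken change only when $\theta$ passes the phase of the ends of a window. Hence $X$ has at most $(|J|+1)^2$ outcomes, and we return the best. □

## 5 A dichotomy

Fix a set $\Gamma$ of intervals that may be used as bounds. A *$\Gamma$-system* is a cardinality system with $[l_k,u_k]\in\Gamma$ for every $k$. The domain is part of the input. We call $\Gamma$ *pure* if all its intervals have lower end 0, or all have upper end $\infty$, or all are single points.

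**Theorem 13**

*(i) If $\Gamma$ is pure, then (2) and (3) describe $P_I$ for every tree-like $\Gamma$-system, and linear optimization over these systems (with rational data) is polynomial.*

*(ii) If $\Gamma$ is not pure, then linear optimization over $\Gamma$-systems is NP-hard, even with the inclusion property and $D=\{0,\dots,m\}$. For an infinite family of such systems, every linear extended formulation of $P_I$ has $2^{|J|^{\Omega(1)}}$ inequalities.*

Part (ii) applies, for instance, when every value must occur once or twice in each constraint. It also applies to alldifferent systems in which some values are compulsory, that is, to $\Gamma=\{[0,1],[1,1]\}$. There all upper bounds equal 1, so the factor 2 in Corollary 12 cannot be reduced unless P = NP.

The main step is the following.

**Proposition 14** *Suppose that $\Gamma$ is not pure. Let $G$ be a graph with $N\ge2$ nodes and $M\ge1$ edges. One can construct in polynomial time a $\Gamma$-system with the inclusion property, $D=\{0,\dots,m\}$ and $|J|=O(M(N+M))$, such that the stable set polytope of $G$ is an affine image of a face of $P_I$.*

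*Proof* The set $\Gamma$ contains an interval with positive lower end, a finite interval, and an interval that is not a point. Hence it contains intervals $A$ and $B$, possibly equal, of one of two kinds.

- *Case I:* $A$ is finite and is not a point, and $B$ has positive lower end.
- *Case II:* $A$ is infinite, and $B$ is a single positive integer.

**The domain.** Table 1 lists *items* in increasing order. Each *binary* item is allotted two consecutive integers, and each other item one integer, so that together they fill $\{0,\dots,m\}$. An integer has the bounds of its item.

**Table 1** The items of the construction

| | Case I | Case II |
|---|---|---|
| Lower items | $0<f_1<\dots<f_N<\mu_M<\dots<\mu_1$ | the same |
| Upper items | $\beta_M<e_M<\dots<\beta_1<e_1$ | $\beta<e_1<\dots<e_M$ |
| Binary items | all $f_v$, $e_h$ | all $f_v$, $\mu_h$ |
| Bounds $A$ | $0$, all $\beta_h$, $e_h$ | $0$, $\beta$ |
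| Bounds $B$ | all $f_v$, $\mu_h$ | all $f_v$, $\mu_h$, $e_h$ |

**Conventions.** The system has a sequence of variables called the *spine*. Each constraint consists of an initial segment of the spine and an ordered set of private variables, called a *branch*. Thus the inclusion property holds.

As the system is built, we *impose* linear inequalities. Each is valid for the solutions that satisfy all earlier ones at equality. Solutions that satisfy all inequalities imposed so far at equality are called *good*. By induction, the convex hull of the good solutions of the final system is a face of $P_I$.

Given values on an initial segment of the spine, let $R$ be the multiset still required by the lower bounds. Call the further copies permitted by the upper bounds *spare*. If a constraint consists of this segment and $|R|+r$ more variables, these take $R$ and any $r$ spare copies, in any order.

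Give those variables positive integer weights. By the rearrangement inequality, their weighted sum is largest exactly when they take $R$ and the $r$ largest spare copies, in the order of the weights. In each use below, the sorted entries of this multiset are affine functions of earlier variables on the good solutions. The resulting bound is therefore a linear inequality. We call imposing it a *sorting step*. With suitable weights, a sorting step fixes variables at chosen ranks, and lets a group of variables of equal weight permute consecutive ranks freely.

**Initial step.** Apply a sorting step to the empty spine. In Case I, let $r$ be the number of spare copies of all values allotted to upper items. In Case II, let $r=0$. Distribute the sorted multiset between the spine and one branch as follows.

- For a binary item with values $w$ and $w+1$, one spine variable and one branch variable share the last copy of $w$ and the first copy of $w+1$.
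- For every other item, one copy goes to a branch variable. The exceptions are the item $0$ and, in Case II, the item $\beta$.
- All remaining copies go to spine variables.

We identify each item with its branch variable, if it has one. On good solutions, the binary items take their two values independently, and the other items are constant. Write $f_v=f_v^0+y_v$, where $y_v\in\{0,1\}$ and $f_v^0\ge1$ is constant.

We now process the edges $h=1,\dots,M$. Before edge $h$, every good solution has the following properties, which hold for $h=1$ by construction.

- $R$ consists of $f_1,\dots,f_N,\mu_M,\dots,\mu_h$ and a set $R^+$. Here $R^+=\emptyset$ in Case I, and $R^+=\{e_h,\dots,e_M\}$ in Case II.
- The value 0 has a spare copy.
- In Case I, the largest spare copies are single copies of $\beta_M<e_M<\dots<\beta_h<e_h$. In Case II, the only spare values are $0$ and $\beta$, both without limit.

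Let edge $h$ be $\{i,j\}$, and drop the subscript $h$. Put $n=|R|$ and $k=|R^+|$, and let $\tau$ be the sum of $R^+$. Let $\omega$ be the largest spare value, which is $e$ in Case I and $\beta$ in Case II. Exactly one of $\omega$ and $\mu$ is a binary item. Hence

$$\Delta:=\omega-\mu=\Delta^0+z,$$

where $z\in\{0,1\}$ and $\Delta^0\ge1$ is constant. For a branch $I$, define the affine functions

$$\begin{aligned}
\mathrm{low}_v(I)&=f_1+\dots+f_v-(\text{sum of the first } v \text{ variables of } I),\\
\mathrm{high}(I)&=(\text{sum of the last } k+1 \text{ variables of } I)-\tau-\mu,\\
\mathrm{top}(I)&=(\text{sum of the last } k \text{ variables of } I)-\tau .
\end{aligned}$$

**Step 1: forcing $y_jz=0$.** Attach to the current spine a branch $I_1$ of $n+1$ variables. It takes $R$ and one spare value $o$. Consider the function

$$\Delta^0\,\mathrm{low}_j(I_1)+f_j^0\,\mathrm{high}(I_1).$$

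Its maximum over the orders of the values is attained by the increasing order, and is convex in $o$. This maximum equals $\Delta^0f_j$ for $o=0$, and $f_j^0\Delta$ for $o=\omega$. So the overall maximum is $\Delta^0f_j^0+\max\{\Delta^0y_j,\,f_j^0z\}$. Impose

$$\Delta^0\,\mathrm{low}_j(I_1)+f_j^0\,\mathrm{high}(I_1)\le\Delta^0f_j^0+\Delta^0y_j+f_j^0z.$$

This is valid, and equality can be attained exactly when $y_jz=0$.

**Step 2: extending the spine.** Append variables $t_1,t_2,t_3$ to the spine, followed by a branch. Apply a sorting step to all these new variables, with $r=2$ in Case I and $r=1$ in Case II. In both cases, $\mu,\beta,e$ have consecutive ranks in the resulting multiset.

In Case I, require $\{t_1,t_2\}=\{\mu,\beta\}$ and $t_3=e$. In Case II, require only $\{t_1,t_2,t_3\}=\{\mu,\beta,e\}$. Whatever the order, the three properties listed above now hold for $h+1$.

**Step 3: forcing $y_i\le z$.** Attach branches $I_2$ and $I_3$, of $n$ variables each, to the segment ending at $t_1$. If $t_1=\beta$, each takes exactly $R$. Otherwise, each takes $R$ with $t_1$ replaced by a spare value. So the maximum of $\mathrm{low}_i(I_2)$ is $0$ if $t_1=\beta$, and is $f_i$ otherwise.

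Put $\kappa=f_i^0+\Delta^0+1$. We construct an affine function $F$ whose maximum, for given values of the items, is $\max\{f_i+\Delta,\kappa\}$.

*Case I.* The maximum of $\mathrm{high}(I_3)$ is $\Delta$ if $t_1=\mu$, and $0$ if $t_1=\beta$. The items $\mu$ and $\beta$ are constant, so

$$F=\mathrm{low}_i(I_2)+\mathrm{high}(I_3)+\kappa\,\frac{t_1-\mu}{\beta-\mu}$$

is affine. Its maximum is $f_i+\Delta$ for $t_1=\mu$, and $\kappa$ for $t_1=\beta$.

*Case II.* Here $E=e-\beta$ is a positive constant. The maximum of $\mathrm{top}(I_3)$ is $-E$ if $t_1=e$, and $0$ otherwise. Impose

$$t_1+\mathrm{top}(I_3)\le\beta .$$

This is valid, and equality can be attained exactly when $t_1\ne\mu$.

Attach a further branch $I_4$ of $n$ variables to the segment ending at $t_2$. The maximum of $\mathrm{top}(I_4)$ is $-E$ if $e\in\{t_1,t_2\}$, and $0$ otherwise. Put

$$F=\mathrm{low}_i(I_2)+(e-t_3)+\kappa+(1+\kappa/E)\,\mathrm{top}(I_4).$$

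Table 2 gives the maximum of $F$ for the four remaining orders. The largest entry is $\max\{f_i+\Delta,\kappa\}$.

**Table 2** The maximum of $F$ in Case II

| $(t_1,t_2,t_3)$ | $(e,\beta,\mu)$ | $(\beta,\mu,e)$ | $(\beta,e,\mu)$ | $(e,\mu,\beta)$ |
|---|---|---|---|---|
| $\max F$ | $f_i+\Delta$ | $\kappa$ | $\Delta$ | $f_i$ |

In both cases $f_i+\Delta=\kappa-1+y_i+z$, so the maximum of $F$ is $\kappa+y_iz$. Impose

$$F\le\kappa+y_i .$$

This is valid, and equality can be attained exactly when $y_i\le z$.

**Conclusion.** A choice of the binary items extends to a good solution if and only if $y_i\le z_h$ and $y_jz_h=0$ for every edge $h=\{i,j\}$. For given $y$, such bits $z_h$ exist exactly when $y$ is the incidence vector of a stable set. So $y$ maps the face spanned by the good solutions onto the stable set polytope of $G$. The initial step and each edge add $O(N+M)$ variables, where the constant depends only on $A$ and $B$. □

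*Proof (Theorem 13)* If $\Gamma$ is pure, no index is critical. Part (i) then follows from Theorem 6 and Corollary 4.

For part (ii), use the system of Proposition 14. Let $s_1,\dots,s_L$ be the slacks of the imposed inequalities, in order, scaled to have integer coefficients. Compute an integer $H$ of polynomial bit length with $|s_r|\le H$ on $D^J$ for all $r$. Put $Z=2H+N+2$, and maximize

$$\sum_{v=1}^Ny_v-\sum_{r=1}^LZ^{L-r+1}s_r .$$

If a solution is not good, its first nonzero slack $s_r$ is at least 1. Its objective value is then at most $N-Z^{L-r+1}+2HZ^{L-r}<0$. Hence the optimum is the stability number of $G$, and the problem is NP-hard.

An extended formulation of a polytope yields one with no more inequalities for any affine image of any face. Fiorini et al. (2015) prove that there are graphs on $N$ nodes for which every extended formulation of the stable set polytope has $2^{\Omega(\sqrt N)}$ inequalities. Since $|J|=O(N^4)$, the last claim follows. □

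## 6 Concluding remarks

The inclusion property makes linear optimization over alldifferent systems easy. By Theorem 13, it does the same for $\Gamma$-systems only when $\Gamma$ is pure, unless P = NP. For every tree-like system, however, the explicit inequalities (2) and (3) give a relaxation that is exact up to doubling the upper bounds.

The results also apply to the *cardinality colorings* proposed by Mourtos (2016), in which color $k$ appears between $l_k$ and $u_k$ times in each maximal clique. The maximal cliques of a trivially perfect graph are the root-to-leaf paths of a rooted forest, and every rooted forest arises in this way (Golumbic 1978). So the positive results hold for these graphs. The negative results hold for them too, because every constraint in Proposition 14 has a private variable and is therefore a maximal clique.

Two questions remain. We have not listed the facets of $P_I$ for two constraints when a critical index exists. Theorem 13 does not rule out such a list, since its proof uses an unbounded number of constraints. Also, the objective in that proof has exponentially large coefficients, so we have not shown that the problem is strongly NP-hard under the inclusion property.
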